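# Selection Errors Caused by Weak Features in Learning Sparse Representations

Claude

*Autonomous unpublished manuscript*

***Abstract*—A sparse target may contain weak features, whose coefficients are nonzero but too small to detect. Such features can also cause two kinds of error on the remaining features:**

- **false selections, where a feature with coefficient zero is selected;**
- **misses, where a feature well above the noise level is left out.**

**If $\Delta$ of the $k$ relevant features are weak and a sparse eigenvalue condition holds at order $s$, the forward-backward greedy algorithm FoBa makes $O(\Delta)$ errors of each kind. We determine how many are necessary. Without computational limits, both optimal counts have order $\Delta^2/s$, however many strong features there are. For $\Delta$ below a constant times $\sqrt s$, an efficient procedure makes no errors. Above this level, an efficient procedure makes $O(\min\{\Delta,\sqrt k\,\Delta^2/s\})$ false selections and $O(\Delta)$ misses. Under the bipartite planted clique hypothesis, both of these bounds have the optimal exponent.**

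***Index Terms*—Computational lower bounds, feature selection, greedy algorithms, minimax theory, weak signals.**

## I. Introduction

Suppose that we observe
$$y=X\bar\beta+\xi,\qquad \xi\sim N(0,I_n),$$
where the fixed design $X=[f_1,\dots,f_d]$ has columns of unit norm and $\bar\beta$ has support $\bar F$. The noise level of a coefficient is $\lambda=\sqrt{2\ln d}$. With columns of norm $\sqrt n$ and noise variance $\sigma^2$, this corresponds to $\sigma\sqrt{2\ln d/n}$. The sparse eigenvalue of order $s$ is
$$\rho(s)=\inf\{\|X\beta\|_2^2:\ \|\beta\|_2=1,\ \|\beta\|_0\le s\}.$$

*Definition 1.1:* Fix a threshold $t=A\lambda$. Feature $j$ is *null* if $\bar\beta_j=0$, *weak* if $0<|\bar\beta_j|<t$, and *strong* otherwise. For a selected set $\hat F$, let $E_0$ be the number of null features in $\hat F$, and $E_1$ the number of strong features outside $\hat F$.

Zhang [21, Theorem 3.3] proved that the output of FoBa differs from $\bar F$ in $O(\Delta)$ places when $\Delta$ features are weak. This order is unavoidable, since the weak features themselves cannot be found. However, the bound also allows $E_0$ and $E_1$ to be of order $\Delta$, although both would vanish if the weak features were absent. We ask how much damage weak features must do to the *other* features.

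For $\sqrt s\ll\Delta\ll k\lesssim s$, where $k$ is the total sparsity and $\rho(s)$ is bounded below, the answer is as follows.

| | False selections $E_0$ | Misses $E_1$ |
|---|---|---|
| Guarantee for FoBa [21] | $\Delta$ | $\Delta$ |
| Best efficient procedure | $\min\{\Delta,\ \sqrt k\,\Delta^2/s\}$ | $\Delta$ |
| Best procedure | $\Delta^2/s$ | $\Delta^2/s$ |

The last row is sharp up to constants. The middle row is sharp up to a factor $s^{\delta}$ for every $\delta>0$, under the bipartite planted clique hypothesis. Each lower bound persists when many errors of the other kind are tolerated.

Several lines of earlier work bear on the question.

- **Counting selection errors.** The $O(\Delta)$ bound was extended to smooth convex losses in [13]. For the adaptive and thresholded Lasso, [17] bounds false selections by a multiple of an oracle sparsity. These bounds are linear in the relevant sparsity.
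- **Sup-norm estimation.** A sup-norm bound at the noise level gives $E_0=E_1=0$. It is available under coherence of order $1/k$ [14]. Chen, Li, Tian and Zhu [8] show that, for random designs, about $k\ln d$ samples suffice if target and noise are independent of the design, while about $k^2$ are needed if both are adversarial. Here the target is arbitrary but the noise is independent.
- **Debiasing.** Thresholding a debiased estimator [20], [10] separates strong from null features when $k$ is below roughly $\sqrt n$. Cai and Guo [7] proved a corresponding barrier for confidence intervals. Li [12] placed the square-root restriction on the number of weak coefficients only, assuming an irrepresentable condition and an $\ell_\infty$ bound on an inverse Gram matrix. This is the closest precedent for our zero-error regime. Our main concern is what happens beyond that regime.
- **Computational barriers.** Planted clique reductions are known for sparse principal components and submatrix detection [3], [15], [5], and for certifying restricted isometry [18]. Barriers in regression are studied for prediction [6] and for testing linear functionals [19]. Our hard designs are restricted isometries, on which prediction and $\ell_2$ estimation are easy.

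We call a procedure *efficient* if its running time is polynomial in $n$, $d$ and $\|y\|_2$. FoBa is efficient in this sense [21, Proposition 3.1]. As is customary, we allow exact real arithmetic and sampling; see [15] for discretization. We write $X_S$ and $v_S$ for restrictions to an index set $S$, and $1_S$ for its indicator vector.

## II. FoBa in the Presence of Weak Features

A forward step of FoBa adds the feature most correlated with the residual and refits by least squares. Backward steps remove a feature whenever its squared coefficient is at most half the gain recorded for the current model size. The algorithm stops when the next forward step would gain at most $\epsilon$. Its output $F$, with coefficients $\beta$ and residual $r$, therefore satisfies
$$(f_j^\top r)^2\le\epsilon\quad\text{for all }j,\qquad \beta_j^2>\epsilon/2\quad\text{for }j\in F.\tag{1}$$
We use one further fact, stated here in our normalization.

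*Proposition 2.1 ([21, Theorem 3.2]):* Let the noise be $N(0,\sigma^2I)$, let $\bar k=|\bar F|$, and let $s\le d$ satisfy $8(\bar k+1)\le(s-2\bar k)\rho(s)^2$. If $\eta\in(0,1)$ and
$$\epsilon>5.4\sigma^2\big[8\rho(s)^{-1}\ln(16d)+\rho(s)(\bar k+1)^{-1}\ln(2e/\eta)\big],$$
then $|F|<s-\bar k$ with probability at least $1-2\eta$.

FoBa can really make order $\Delta$ false selections, however large $s$ is. Take orthonormal vectors $u_0,\dots,u_{256}$. Let $u_1,\dots,u_{256}$ be features with coefficient $5\lambda$, and add the null feature
$$g=\tfrac{\sqrt3}{2}u_0+\tfrac1{32}(u_1+\dots+u_{256}).$$
Use $\Delta/256$ mutually orthogonal copies of this block and any number of further orthonormal null features. Then $\rho(d)=1/2$.

Let $\epsilon=400\lambda^2$. With high probability all noise correlations are at most $2\lambda$. Each copy of $g$ then has correlation between $38\lambda$ and $42\lambda$ until it is selected, while every other feature stays below $7\lambda$. FoBa selects all copies of $g$, deletes none, and stops. The weak features have jointly produced a large false coefficient, which a backward step cannot recognize as false.

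## III. Correcting the Output of FoBa

*Assumption 3.1:* The target has at most $k\ge1$ nonzero coefficients, of which at most $\Delta\le k$ are weak. Moreover,
$$\rho(s)\ge\rho>0,\qquad 40k/\rho^2\le s\le d,\qquad A\ge40/\rho^2.$$
The parameters $k,\Delta,s,\rho,A$ are given to the procedure.

Put $\gamma=\sqrt{2/(\rho s)}$. Our basic tool is the forward greedy method in Fig. 1. It does not look at $y$. It adds a feature whenever omitting that feature could seriously bias the least squares estimate of $V^\top\bar\beta$. Its output plays the role of the score vectors in [20], [10], and the idea of adding confounders also underlies double selection [2].

> **Input:** a set $B$, and a $d\times p$ matrix $V$ with orthonormal columns supported on $B$
> let $S=B$
> **repeat**
> &emsp;let $Z=X_S(X_S^\top X_S)^{-1}V_S$
> &emsp;**if** some $l\notin S$ has $\|Z^\top f_l\|_2>\gamma\sqrt p$, add one such $l$ to $S$
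> &emsp;**else return** $Z$

Fig. 1. The procedure $\mathrm{Score}(B,V)$.

Both corrections start in the same way. Draw $w\sim N(0,I_n)$ and form the independent responses $y'=y+w$ and $y''=y-w$, a standard device (see [16]). Let $F$ be the output of FoBa on $y'$ with $\epsilon=100\lambda^2/\rho^2$. Each correction then fits a vector to estimates of many linear functionals, as in polyhedral estimation [11].

Let $\mathcal V_m$ consist of the vectors with exactly $m$ nonzero entries, each equal to $\pm m^{-1/2}$, the first being positive.

> **for** $v\in\mathcal V_m$: let $z_v=\mathrm{Score}(F\cup\mathrm{supp}(v),v)$
> let $\hat\beta$ minimize $\max_{v\in\mathcal V_m}|z_v^\top y''-v^\top\beta|$ over $\beta\in R^d$
> **return** $\hat F=\{j:|\hat\beta_j|\ge t/2\}$

Fig. 2. Correction of order $m$.

*Theorem 3.1:* Let Assumption 3.1 hold, and let $m=\lfloor128\Delta^2/(\rho s)\rfloor+1$. With probability at least $1-4/d$, the output of Fig. 2 satisfies
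$$E_0+E_1\le\frac{128\Delta^2}{\rho s}.$$
The correction takes time $(nd)^{O(m)}$. In particular, if $128\Delta^2<\rho s$, an efficient procedure selects every strong feature and no null feature with this probability.

No upper sparse eigenvalue, coherence or irrepresentable condition is needed. When $s$ is of order $k$, as in [21], order $\sqrt k$ weak features cause no errors at all.

For larger $\Delta$, Fig. 2 is no longer efficient. The procedure in Fig. 3 uses at most $d$ score computations and only reexamines the features in $F$. The bias of its first estimate is an unknown combination of known vectors $a_l$. A second round of scores measures the bias along exactly those vectors. We identify $R^F$ with the vectors supported on $F$, and let $I_F$ be the $d\times|F|$ coordinate matrix.

> let $Z=\mathrm{Score}(F,I_F)$ and $u=Z^\top y''$
> **for** $l\notin F$: let $a_l=Z^\top f_l$
> **for** $l\notin F$ with $a_l\ne0$:
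> &emsp;let $v_l=a_l/\|a_l\|_2$, $\ z_l=\mathrm{Score}(F,v_l)$, $\ \psi_l=v_l^\top u-z_l^\top y''$
> let $\hat b$ minimize $\max_l|\psi_l-v_l^\top b|$ over $b\in\{\sum_{l\notin F}c_la_l:\|c\|_1\le t\Delta\}$
> **return** $\hat F=\{j\in F:|u_j-\hat b_j|\ge t/2\}$

Fig. 3. Two-level correction. If $F$ is empty, the output is empty.

*Theorem 3.2:* Let Assumption 3.1 hold, and put
$$M=\rho^{-2}\min\{6\Delta,\ 160\sqrt k\,\Delta^2/s\}.$$
There is an efficient procedure for which, with probability at least $1-4/d$,
$$E_0\le M,\qquad E_1\le\Delta/3+M.$$
It uses Fig. 2 if $128\Delta^2<\rho s$. Otherwise it returns $F$ if the first term attains the minimum, and uses Fig. 3 if not.

## IV. Statistical Versus Computational Limits

Fix $A\ge1$, and let $n=\lceil C_0s\ln d\rceil$, where $C_0$ is the absolute constant of Lemma C.1.

*Definition 4.1:* A possibly randomized procedure has *level* $(e_0,e_1)$ if
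$$\Pr(E_0\le e_0,\ E_1\le e_1)\ge2/3$$
for every $n\times d$ design with $\rho(s)\ge1/2$ and every target with at most $k$ nonzero and at most $\Delta$ weak coefficients.

For $A\ge160$ and $k\le s/160$, the results of Section III apply to this class.

*Theorem 4.1:* There is $c=c(A)>0$ such that the following holds for all sufficiently large $s$. Let $d\ge s^3$ and $2\Delta\le k\le s/160$, and suppose that $m=\lfloor c\Delta^2/s\rfloor\ge1$. No procedure has a level satisfying either

1. $e_1<m/2$ and $e_0\le d/100$; or
2. $e_0<m/2$ and $e_1\le k/100$.

Thus Theorem 3.1 has the optimal order. Even a procedure that selects one percent of all features must miss order $\Delta^2/s$ strong ones.

The computational bound uses the following hypothesis of Brennan and Bresler [4].

*Assumption 4.1 (Bipartite planted clique):* Let $N_1,N_2\to\infty$ be polynomially related, and let $K_i=o(\sqrt{N_i})$. No randomized polynomial-time test distinguishes, with both error probabilities tending to zero, an $N_1\times N_2$ matrix of independent fair bits from such a matrix with a uniformly random $K_1\times K_2$ submatrix set to one.

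*Theorem 4.2:* Let Assumption 4.1 hold. Fix $1/2<\alpha<\kappa\le1$ and $\delta>0$. Put $\Delta=\lfloor s^\alpha\rfloor$, $k=\lfloor s^\kappa/160\rfloor$ and $d=s^3$. Neither of the following levels is attained by an efficient procedure for all large $s$:

1. $e_1=s^{-\delta}\Delta$ and $e_0=s/100$;
2. $e_0=s^{-\delta}\min\{\Delta,\sqrt k\,\Delta^2/s\}$ and $e_1=k/100$.

As $\alpha$ crosses $1/2$, the number of misses of the best efficient procedure therefore jumps from zero to $\Delta^{1-o(1)}$. The statistical optimum has exponent $2\alpha-1$, which grows continuously from zero.

For example, let $\alpha=0.55$ and $\kappa=0.6$. Both kinds of error can be reduced to order $s^{0.1}$. For efficient procedures, the optimal exponent of $s$ is $0.4$ for false selections and $0.55$ for misses.

## V. Discussion

Beyond the square-root threshold, the $O(\Delta)$ guarantee for FoBa is not statistically optimal on strong and null features unless $\Delta$ is of order $s$. Under Assumption 4.1, it does have the best exponent for misses among efficient procedures. For false selections it has the best exponent exactly when $\Delta\sqrt k\gtrsim s$. The two kinds of error differ because a false selection lies among $O(k)$ known candidates, whereas a missed feature may lie anywhere.

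Our upper bounds use Gaussian noise of known variance to split the response, while [21] allows sub-Gaussian noise. We have not optimized the dependence on $\rho$. The lower bounds are worst-case statements, and their hard targets depend on the design.

## Appendix A: Proofs of Theorems

The upper bounds rest on two facts from Appendix B. The coefficients omitted by FoBa have $\ell_1$ norm at most $t\Delta$, and a score has correlation at most $\gamma$ with each omitted feature. Every sparse unit functional can therefore be estimated with bias at most $\gamma t\Delta$. On the other hand, $m$ selection errors produce an error of order $t\sqrt m$ in one such functional.

In both lower bounds, weak features cancel or imitate a set of strong features. The disguise is statistically undetectable in Theorem 4.1 and computationally undetectable in Theorem 4.2.

Write $\xi'=\xi+w$ and $\xi''=\xi-w$. These are independent $N(0,2I)$ vectors. For a fixed vector $z\neq0$ and $x>0$, the Gaussian tail bound gives
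$$\Pr\big(|z^\top\xi''|>2\lambda\sqrt x\,\|z\|_2\big)\le d^{-2x},\tag{2}$$
and the same holds for $\xi'$.

### A. Proof of Theorem 3.1

Condition on $y'$ in the event of Lemma B.1. Then $|F|\le s/8$. Since $\Delta\le k\le\rho^2s/40$, we also have $m\le0.08s+1\le s/4$. Hence Lemma B.2 applies to every call in Fig. 2, and gives
$$\|z_v\|_2\le\rho^{-1/2},\qquad|z_v^\top X\bar\beta-v^\top\bar\beta|\le\gamma t\Delta.$$

We have $|\mathcal V_m|=2^{m-1}\binom dm\le d^m$. By (2) with $x=m$, with conditional probability at least $1-1/d$,
$$|z_v^\top y''-v^\top\bar\beta|\le D:=2\lambda\sqrt{m/\rho}+\gamma t\Delta\qquad\text{for all }v\in\mathcal V_m.$$
The definition of $\hat\beta$ then gives $|v^\top(\hat\beta-\bar\beta)|\le2D$ on $\mathcal V_m$.

An error at $j$ implies $|\hat\beta_j-\bar\beta_j|\ge t/2$. If there are at least $m$ errors, choose $v$ supported on $m$ of them, with the signs of $\hat\beta-\bar\beta$ up to a common sign. Then
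$$t\sqrt m/2\le4\lambda\sqrt{m/\rho}+2\gamma t\Delta\le t\sqrt m/4+2\gamma t\Delta.$$
Thus $m\le64\gamma^2\Delta^2=128\Delta^2/(\rho s)$, contrary to the choice of $m$.

The correction requires at most $d^m$ calls to Score and one linear program with at most $2d^m$ constraints. ∎

### B. Proof of Theorem 3.2

The first two branches follow from Theorem 3.1 and Lemma B.1. In the remaining branch, $\gamma\Delta\ge1/8$.

Condition on $y'$ in the event of Lemma B.1, and let $p=|F|\le5k/\rho^2$. By Lemma B.2, $\|a_l\|_2\le\gamma\sqrt p$ and
$$u=\bar\beta_F+\bar b+Z^\top\xi'',\qquad\bar b=\sum_{l\notin F}\bar\beta_la_l.$$
The vector $\bar b$ is feasible in Fig. 3. Moreover,
$$\psi_l-v_l^\top\bar b=-\sum_{i\notin F}\bar\beta_i\,z_l^\top f_i+(Zv_l-z_l)^\top\xi''.$$

Each column of $Z$ has norm at most $\rho^{-1/2}$, and $\|Zv_l-z_l\|_2\le2\rho^{-1/2}$. Apply (2) with $x=1$ to these vectors, of which there are at most $d$. With conditional probability at least $1-1/d$,
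$$\|Z^\top\xi''\|_\infty\le t/20,\qquad\max_l|\psi_l-v_l^\top\bar b|\le\gamma t\Delta+t/10\le1.8\gamma t\Delta.$$
Consequently $|v_l^\top(\hat b-\bar b)|\le3.6\gamma t\Delta$ for every $l$.

The difference $\hat b-\bar b$ is a combination of the $a_l$ with coefficients of $\ell_1$ norm at most $2t\Delta$. Therefore
$$\|\hat b-\bar b\|_2^2\le2t\Delta\max_l|a_l^\top(\hat b-\bar b)|\le7.2\gamma^2t^2\Delta^2\sqrt p.$$
If $j\in F$ is null and retained, or strong and discarded, then $|\hat b_j-\bar b_j|\ge t/2-t/20=0.45t$. The number of such $j$ is at most
$$\frac{7.2}{0.45^2}\cdot\frac{2\Delta^2}{\rho s}\cdot\frac{\sqrt{5k}}\rho\le\frac{160\sqrt k\,\Delta^2}{\rho^2s}.$$
By Lemma B.1, at most $\Delta/3$ strong features lie outside $F$. This proves both bounds. ∎

### C. Proof of Theorem 4.1

Take $c=1/(2304A^2C_0)$. In case 1, let $\chi=0$ and $L=\lfloor d/2\rfloor$. In case 2, let $\chi=1$ and $L=\lfloor k/2\rfloor$. Let $U=\{1,\dots,L\}$, and draw a uniformly random $m$-subset $T$ of $U$.

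We generate vectors $g_j$ and use the design $f_j=g_j/\|g_j\|_2$. For $j\in U$, draw $g_j\sim N(0,I/n)$ independently. Put
$$\theta^2=\frac{\ln d}{12},\qquad\mu=-\frac{(1-2\chi)t}{\theta\Delta}\sum_{j\in T}f_j.$$
Among the other indices, form $\Delta$ disjoint groups of size $K=\lfloor(d-L)/\Delta\rfloor\ge d/(3\Delta)$. In group $i$, choose a uniform index $l_i$ and draw $g_{l_i}\sim N(\mu,I/n)$. Draw all remaining vectors independently from $N(0,I/n)$. Finally, set
$$y=\chi t\sum_{j\in U}f_j+\theta\sum_{i=1}^\Delta(g_{l_i}-\mu)+\xi.$$
Then $y=X\bar\beta+\xi$. The target equals $(1-\chi)t$ on $T$, $\chi t$ on $U-T$, and $\theta\|g_{l_i}\|_2$ at $l_i$, and it vanishes elsewhere. It has at most $k$ nonzero coefficients.

Let $P$ be the law of $(T,(g_j),y)$. Let $P_0$ be the law under which $T$ is uniform, all $g_j$ are independent $N(0,I/n)$, and $y-\chi t\sum_Uf_j$ is an independent $N(0,(1+\Delta\theta^2/n)I)$ vector. Under $P_0$, the set $T$ is independent of $(X,y)$.

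By Lemma C.1, $\|\sum_Tf_j\|_2^2\le2m$ with probability $1-o(1)$. On that event, since $n\le2C_0s\ln d$,
$$2n\|\mu\|_2^2\le96A^2nm/\Delta^2\le(\ln d)/12.$$
Conditionally on $T$ and $(g_j)_{j\in U}$ in this event, Lemma C.2 bounds the divergence of $P$ from $P_0$ by
$$(3\Delta^2/d)\,d^{1/6}\le3d^{-1/6}.$$
By Pinsker's inequality, $P$ and $P_0$ have total variation distance $o(1)$. In particular, the conclusion of Lemma C.1 also holds under $P$ with probability $1-o(1)$. On that event $\rho(s)\ge1/2$, and the weak features are exactly the $l_i$.

Suppose that a procedure has the stated level. Define
$$R=\hat F\cap U\quad\text{if }\chi=0,\qquad R=U-\hat F\quad\text{if }\chi=1.\tag{3}$$
With $P$-probability at least $2/3-o(1)$, its error bounds give
$$|R\cap T|>m/2\qquad\text{and}\qquad|R|\le L/10.$$
For the second inequality, note that $|R|\le m+d/100$ in case 1 and $|R|\le m+k/100$ in case 2.

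Under $P_0$, the set $R$ is independent of $T$. By Markov's inequality the displayed event then has probability at most $1/5$, a contradiction. ∎

### D. Proof of Theorem 4.2

Suppose that such a procedure exists. We construct a test that violates Assumption 4.1. Passing from bits to Gaussians, cloning, and spreading a planted vector by an orthogonal map are techniques from [15], [5]. Here one row of the input is also used to manufacture a response with exactly Gaussian noise.

*Parameters.* Let
$$J=\lceil\ln^2s\rceil,\qquad\mu_0=\frac1{2\ln s},\qquad\theta=\frac{\mu_0}{2\sqrt J},\qquad\omega=\sqrt{1+\theta^2\Delta/n}.$$
Let $r$ be the largest power of two for which
$$\tau:=\frac{\theta^2\Delta}{\omega\sqrt{nr}}\ge t.$$
Then $r\le\Delta^2/s$ and $r=s^{2\alpha-1-o(1)}\to\infty$.

In case 1, let $\chi=0$ and $e=e_1$, and let $L$ be the largest multiple of $r$ not exceeding $s$. In case 2, let $\chi=1$ and $e=e_0$, and let $L$ be the largest multiple of $r$ not exceeding $k/2$. Put
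$$N=d-L,\qquad\eta=\min\{\delta/2,(1-\alpha)/2,1/8\},\qquad q=\big\lfloor s^{-\eta}\min\{\sqrt L,s/\Delta\}\big\rfloor.$$
Then $q\to\infty$ and $qr=s^{-\eta-o(1)}\min\{\sqrt L\,\Delta^2/s,\Delta\}$. In both cases,
$$e=o(qr),\qquad qr=o(\Delta),\qquad\Delta=o(L),\qquad q\Delta=o(n).\tag{4}$$

The input is an $(L+1)\times N$ bit matrix, possibly containing a planted $(q+1)\times\Delta$ submatrix. These parameters satisfy the size conditions of Assumption 4.1.

*Step 1: Gaussian copies.* Let $\phi$ be the standard normal density, and let $\phi_1$ be the density of $N(\mu_0,1)$ conditioned on $[-\ln s,\ln s]$. For large $s$,
$$\phi_1\le(1+o(1))\exp(1/2)\,\phi\le2\phi.$$
Replace each one by a draw from $\phi_1$ and each zero by a draw from $2\phi-\phi_1$. Fair bits become exactly standard normal. Up to total variation $o(1)$ for the whole matrix, the planted entries become $N(\mu_0,1)$, and we treat them as such.

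Adjoin $J-1$ independent standard Gaussian matrices. Mix the $J$ matrices entrywise by an orthogonal matrix whose first column has all entries $J^{-1/2}$. Given the planted positions, this yields $J$ independent copies, with unit variances and planted mean $2\theta$.

*Step 2: A regression problem.* Perform the following run for each row $i_0$ and each copy, using fresh randomness. Let $g^\top$ be row $i_0$, and let $G$ consist of the other $L$ rows.

Let $\Pi$ be a uniformly random $L\times L$ permutation matrix. Let $H$ be block diagonal, with $r\times r$ Sylvester–Hadamard blocks having entries $\pm1$. Append $n-L$ standard Gaussian rows to $r^{-1/2}H\Pi G$, obtaining $G'$.

Draw $w\sim N(0,I_n)$ and put $u=w/(2\sqrt n)$. Abort the run if $\|u\|_2^2>3/4$, which has probability $o(1)$. Otherwise let
$$Y=G'/2+ug^\top+G'',$$
where the columns of $G''$ are independent $N(0,\frac34I-uu^\top)$.

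The design $X$ consists of the first $L$ coordinate vectors, followed by the normalized columns of $Y$. With $U=\{1,\dots,L\}$, the response is
$$y=\omega w+\chi\tau1_U.$$
Its norm is polynomial in $s$. Apply the procedure to $(X,y)$, and define $R$ by (3).

*Step 3: The test.* If the run was aborted or $|R|>L/40$, it casts no votes. Otherwise it votes for every row of $G$ that $\Pi$ sends into a block containing at least $r/4$ elements of $R$. Thus it votes for at most $L/10$ rows.

Declare the input planted if, for some $i_0$, some row receives at least $J/4$ votes in the $J$ runs with that $i_0$. The test takes polynomial time.

*Analysis without planting.* Here $\Pi G$ is independent of $\Pi$, and hence so is $R$. Each row receives a vote with probability at most $1/10$, independently across copies. By Hoeffding's inequality, the test errs with probability at most $(L+1)^2\exp(-0.045J)=o(1)$.

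*Analysis with planting.* Fix the planted positions and a planted row $i_0$. Let $T$ be the other $q$ planted rows, and $W$ the planted columns. Let $h=H\Pi1_T$, extended by zeros to $R^n$. This is an integer vector with $\|h\|_2^2=qr$ and at most $qr$ nonzero entries.

Given $w$ and $\Pi$, the columns of $Y$ are independent Gaussians with covariance
$$\tfrac14I+uu^\top+\big(\tfrac34I-uu^\top\big)=I.$$
Hence
$$Y=\theta\Big(\frac h{\sqrt r}+\frac w{\sqrt n}\Big)1_W^\top+\Gamma,\tag{5}$$
where $\Gamma$ is a standard Gaussian matrix independent of $(w,\Pi)$. We analyze (5) without the abort rule, which changes probabilities in a single run by $o(1)$.

By Gaussian conditioning, the law of $w$ given $(Y,\Pi)$ has covariance $\omega^{-2}I$ and mean
$$\frac\theta{\omega^2\sqrt n}\sum_{l\in W}\Big(Y_l-\frac{\theta h}{\sqrt r}\Big).$$
It follows that
$$y=\tau(\chi1_U-h)+\frac\theta\omega\sum_{l\in W}\frac{Y_l}{\sqrt n}+\xi,\tag{6}$$
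where $\xi\sim N(0,I)$ is independent of $(Y,\Pi)$. Thus (6) is an instance of our regression model.

After division by $\sqrt n$, the rank-one term in (5) has operator norm at most $\theta\sqrt{\Delta/n}\,(\sqrt q+\sqrt3)$ with probability $1-o(1)$. By (4), this bound is $o(1)$. Lemma C.1 now shows that, with probability $1-o(1)$, we have $\rho(s)\ge1/2$ and the $\Delta$ coefficients on $W$ are weak.

The coefficients on $U$ are integer multiples of $\tau\ge t$, so each is null or strong. The total sparsity is at most $qr+\Delta$ in case 1 and $L+\Delta$ in case 2, and both are at most $k$. Therefore the procedure meets its error bounds with probability at least $2/3-o(1)$.

Suppose that it does. Features with $h_j=1$ are strong in case 1 and null in case 2, so at most $e$ of them lie outside $R$. Also, $|R|\le qr+s/100$ in case 1 and $|R|\le qr+k/100$ in case 2. For large $s$, both bounds are below $L/40$.

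Call a row of $T$ *good* if $\Pi$ sends no other row of $T$ into its block, and does not send it to the first position of that block. Each row is good with probability at least $1-qr/L-1/r=1-o(1)$. Every Sylvester–Hadamard column other than the first is balanced. The block of a good row therefore contains exactly $r/2$ indices with $h_j=1$, and at most $4e/r=o(q)$ good rows fail to receive a vote.

The expected fraction of $T$ that receives a vote is thus at least $2/3-o(1)$. Some fixed row of $T$ receives one with probability at least $1/2$. The $J$ runs are independent and identically distributed given the planted positions, so this row receives at least $J/4$ votes with probability $1-o(1)$. Both error probabilities tend to zero, contradicting Assumption 4.1. ∎

## Appendix B: Properties of FoBa and of the Scores

The first lemma follows the stopping-time analysis of [21]. We include a proof because we need its $\ell_1$ conclusion.

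*Lemma B.1:* Under Assumption 3.1, with probability at least $1-3/d$, the set $F$ of Section III omits at most $\Delta/3$ strong features and satisfies
$$|F|\le5k/\rho^2,\qquad|F-\bar F|\le6\Delta/\rho^2,\qquad\|\bar\beta_{F^c}\|_1\le t\Delta.$$

*Proof:* Apply Proposition 2.1 with $\sigma^2=2$ and $\eta=1/d$. Its sparsity condition holds because $(s-2k)\rho^2\ge38k$. Since $d\ge40$, its required lower bound on $\epsilon$ is at most $194.4\rho^{-1}\ln d$, whereas $\epsilon=200\rho^{-2}\ln d$. Thus $|F\cup\bar F|\le s$ except with probability $2/d$.

Let $\beta$, $\beta^\circ$ and $\beta'$ be the least squares fits of $y'$ on $F$, $\bar F$ and $F\cup\bar F$, respectively. By (2), except with probability $1/d$,
$$|f_j^\top(y'-X\beta^\circ)|\le2\lambda\ \ (j\notin\bar F),\qquad|\beta^\circ_j-\bar\beta_j|\le2\lambda/\sqrt\rho\ \ (j\in\bar F).$$

Put $p_0=|F-\bar F|$ and $p_1=|\bar F-F|$. The normal equations and (1) give
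$$\rho\|\beta'-\beta\|_2^2\le\|X(\beta'-\beta)\|_2^2=(y'-X\beta)^\top X(\beta'-\beta)\le\sqrt{\epsilon p_1}\,\|\beta'-\beta\|_2.$$
The same argument gives $\|\beta'-\beta^\circ\|_2\le2\lambda\sqrt{p_0}/\rho=\sqrt{\epsilon p_0}/5$. By the second part of (1),
$$\sqrt{\epsilon p_0/2}\le\|\beta-\beta^\circ\|_2\le\sqrt{\epsilon p_1}/\rho+\sqrt{\epsilon p_0}/5.$$
Hence $p_0\le4p_1/\rho^2$ and $\|\beta-\beta^\circ\|_2\le1.4\sqrt{\epsilon p_1}/\rho$. Since $\beta$ vanishes outside $F$,
$$\|\bar\beta_{\bar F-F}\|_2\le14\lambda\sqrt{p_1}/\rho^2+2\lambda\sqrt{p_1/\rho}\le t\sqrt{p_1}/2.$$
At most $p_1/4$ of the omitted features are therefore strong, which gives $p_1\le4\Delta/3$. The conclusions follow from these bounds, $p_1\le k$, and the Cauchy–Schwarz inequality. ∎

*Lemma B.2:* Suppose that $\rho(s)\ge\rho$ and $|B|\le s/2$. Then $\mathrm{Score}(B,V)$ stops after fewer than $s/2$ additions, and its output satisfies
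$$X_B^\top Z=V_B,\qquad\|Z\|_{\rm op}\le\rho^{-1/2},\qquad\|Z^\top f_l\|_2\le\gamma\sqrt p\ \ (l\notin B).$$

*Proof:* For $|S|\le s$, the matrix $Z_S=X_S(X_S^\top X_S)^{-1}V_S$ has operator norm at most $\rho^{-1/2}$. Its squared Frobenius norm is therefore at most $p/\rho$.

Suppose that $|S|<s$ and $l$ is added, and put $S'=S\cup\{l\}$. Then $Z_S$ is the projection of $Z_{S'}$ onto the column space of $X_S$, and $Z_{S'}^\top f_l=0$. Thus
$$\|Z_{S'}\|_{\rm Fr}^2-\|Z_S\|_{\rm Fr}^2=\|Z_{S'}-Z_S\|_{\rm Fr}^2\ge\|Z_S^\top f_l\|_2^2>p\gamma^2.$$
By induction, the number of additions stays below $1/(\rho\gamma^2)=s/2$, and $|S|$ stays below $s$.

At termination $X_S^\top Z=V_S$. This gives the first assertion and shows that $Z^\top f_l=0$ for $l\in S-B$. The stopping rule covers $l\notin S$. ∎

## Appendix C: Properties of Gaussian Designs

*Lemma C.1:* There is an absolute constant $C_0\ge1$ with the following property. Let each column of an $n\times d$ matrix $\Phi$ be either a coordinate vector, all such columns being distinct, or an independent $N(0,I/n)$ vector. If $n\ge C_0s\ln d$, then with probability $1-o(1)$ as $d\to\infty$,
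$$0.9\|x\|_2\le\|\Phi x\|_2\le1.1\|x\|_2\qquad\text{whenever }\|x\|_0\le s.$$
On this event, after a perturbation of operator norm $o(1)$ and normalization of the columns, every Gram submatrix of order at most $s$ has its eigenvalues in $[1/2,2]$.

*Proof:* For a fixed unit vector $x$, the vector $\Phi x$ has the law of $x'+\nu\zeta/\sqrt n$, where $x'$ is deterministic, $\|x'\|_2^2+\nu^2=1$, and $\zeta\sim N(0,I_n)$. Gaussian and chi-squared tails give
$$\Pr\big(\,|\|\Phi x\|_2^2-1|>\varepsilon\big)\le4\exp(-c_1\varepsilon^2n),\qquad0<\varepsilon<1,$$
with an absolute constant $c_1>0$. Take a union bound over a fixed-resolution net for each support, as in [1]. These nets have at most $(Cd)^s$ points in total, which proves the first claim. The second follows from $(0.89/1.11)^2>1/2$. ∎

The last lemma is a soft-covering estimate, of the kind used in channel resolvability [9].

*Lemma C.2:* Consider $\Delta$ independent groups $G_1,\dots,G_\Delta$ of $K$ independent vectors each. In group $i$, the vector at a uniform index $l_i$ is $N(\mu,I/n)$, and the others are $N(0,I/n)$. Let $\theta^2\le n$ and
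$$\tilde y=\theta\sum_i(g_{l_i}-\mu)+\xi.$$
Let $P$ be the law of $(G_1,\dots,G_\Delta,\tilde y)$. Under $P_0$, let all the vectors be independent $N(0,I/n)$, and let $\tilde y\sim N(0,(1+\Delta\theta^2/n)I)$ be independent of them. Then
$$\mathrm{KL}(P\|P_0)\le\frac\Delta K\exp\big(\theta^2+2n\|\mu\|_2^2\big).$$

*Proof:* The marginal law of $\tilde y$ is the same under $P$ and $P_0$. Hence
$$\mathrm{KL}(P\|P_0)=\sum_i\mathrm{KL}(P_{G_i}\|P_{0,G_i})+I(G_1,\dots,G_\Delta;\tilde y).$$
Put $w_i=\theta(g_{l_i}-\mu)+\xi$. Apply the chain rule to the mutual information, and in its $i$th term reveal all the other groups and their indices. By independence, that term is at most $I(G_i;w_i)$. Therefore
$$\mathrm{KL}(P\|P_0)\le\Delta\,\mathrm{KL}\big(P_{G_1,w_1}\,\big\|\,P_{0,G_1}\otimes P_{w_1}\big).$$

Let $\Lambda(g,w)$ be the conditional density of $g_{l_1}$ given $w_1=w$, relative to $N(0,I/n)$. The likelihood ratio in the last divergence is $K^{-1}\sum_j\Lambda(g_j,w_1)$. Under the product law and given $w_1$, its terms are independent with mean one. Bounding the divergence by the chi-squared divergence shows that it is at most $\mathbf E\Lambda^2/K$.

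The expectation $\mathbf E\Lambda^2$ factors over coordinates. Fix a coordinate $i$, and put $x=\sqrt n\,\mu_i$ and $\nu^2=\theta^2/(n+\theta^2)$. Given $w_1$, this coordinate of $\sqrt n\,g_{l_1}$ is $N(x+\nu\zeta,1-\nu^2)$, where $\zeta$ is the standardized coordinate of $w_1$. Two Gaussian integrations give the factor
$$\frac1{\sqrt{1-\nu^4}}\,\mathbf E_\zeta\exp\Big(\frac{(x+\nu\zeta)^2}{1+\nu^2}\Big)=\frac1{1-\nu^2}\exp\Big(\frac{x^2}{1-\nu^2}\Big).$$
Since $(1-\nu^2)^{-1}=1+\theta^2/n\le2$, the product over coordinates is at most $\exp(\theta^2+2n\|\mu\|_2^2)$. ∎
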